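# How far the greedy bound for the service provision problem can be improved

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the service provision problem, divisible demand for subservices is met on $m$ computing nodes, and a subservice takes up a fixed amount of capacity wherever it is installed. Dye, Stougie and Tomasgard showed that a greedy heuristic earns a fraction $1-\rho$ of the optimum, where $\rho$ is the largest installation requirement divided by the mean node capacity.

We show that for every $c<1$ and $\alpha>1$ it is NP-hard to guarantee $1-c\rho$, even if all data are integers of size at most $m^\alpha$, so that $\rho\ge m^{-\alpha}$. The exponent 1 is the threshold. For fixed $\varepsilon>0$, a pseudo-polynomial algorithm guarantees $1-\varepsilon\rho$ whenever $\rho\le1-\varepsilon$ and $\rho m$ is at least a constant, depending on $\varepsilon$, times the logarithm of the largest capacity. For unit profits and installation requirements, $O(m)$ subservices, and data at most $m^\alpha$ with $1<\alpha<2$, the optimal value can be located in polynomial time within an interval of length $(\frac12+\varepsilon)m$. The constant $\frac12$ is optimal unless P = NP.

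**Keywords:** service provision, greedy heuristic, hardness of approximation, Lagrangian relaxation, average-free sets.

## 1 Introduction

The subject of this paper is the allocation of software to the computers of a telecommunication network. Demand for a subservice may be shared among several nodes, but each of them must then set aside capacity for its own copy. An operator who fills the nodes one after another pays for about one extra copy per node. We ask how much of this cost an efficient algorithm can avoid.

Dye, Stougie and Tomasgard [9, Proposition 2] proved that such a greedy heuristic satisfies
$$Z^G\ge(1-\rho)Z^{OPT},\qquad \rho=r_{\max}/\bar s, \tag{1}$$
where $r_{\max}$ is the largest installation requirement and $\bar s$ the mean capacity of the $m$ nodes. Their examples show that (1) is tight for greedy. They leave open whether another algorithm can achieve $1-c\rho$ with $c<1$.

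For capacities polynomially bounded in $m$, the answer changes abruptly near $\rho=1/m$. If $\rho$ may be as small as $m^{-\alpha}$ with $\alpha>1$, no $c<1$ is achievable unless P = NP. If $\rho\ge m^{-\alpha}$ with $\alpha<1$, and $\rho$ is bounded away from 1, every $c>0$ is achievable for large $m$.

The model is stated in Section 2. Section 3 proves the lower bound, which is our main result. It also gives explicit instances on which the Lagrangian dual for the demand constraints has a gap of nearly $\rho$. The matching algorithm is the subject of Section 4. The lower bound uses two profit values, and Section 5 examines what changes when there is only one. Open questions form Section 6.

The problem was shown in [9] to be strongly NP-hard, and to have no fully polynomial approximation scheme on two nodes unless P = NP. The closest gap results that we know are APX-hardness of minimum common integer partition [7] and of transportation with uniform fixed charges [8], and a gap version of 5-Partition [4]. The counting of components that we use also appears in [7, 8]. Those reductions establish some constant gap, whereas we need an arbitrarily large gap with numbers that are barely superlinear. To keep the numbers small we use Behrend's sets [3], as has been done in lower bounds for exact subset sum and bin packing [1, 5].

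The related multiple knapsack problem has an approximation scheme [6], but a scheme for fixed accuracy does not reach an error $\varepsilon\rho$ that shrinks polynomially with $m$. Our algorithm borrows geometric grouping from [13], the grouping of a fractional solution from [10], and the use of configurations on two levels from [11].

## 2 The model

Node $i$ has capacity $s_i\ge1$. Subservice $j=1,\dots,n$ has demand $d_j\ge1$, installation requirement $r_j\ge0$ and unit profit $q_j\ge0$. All data are integers. Following [9], $Z^{OPT}$ is the maximum of $\sum_{i,j}q_jx_{ij}$ subject to
$$\sum_j(r_jz_{ij}+x_{ij})\le s_i,\qquad \sum_ix_{ij}\le d_j,\qquad 0\le x_{ij}\le d_jz_{ij},\qquad z_{ij}\in\{0,1\}.$$
We write $r=r_{\max}$ and assume $r\ge1$. The capacity of a set $B$ of nodes is $s(B)$, and the total capacity is $S$. Thus $\rho=mr/S$.

The *installation graph* joins node $i$ to subservice $j$ if $z_{ij}=1$. For fixed $z$ we have a transportation problem, whose vertices are integral and have acyclic support. After dropping unused installations, we may therefore take an optimal solution to be integral, with a forest as its installation graph. We always do so.

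For a component $K$ of this forest, let $\mathrm{idle}(K)$ be its unused capacity and $\mathrm{rej}(K)$ its rejected demand. Suppose that all $r_j=1$ and that $K$ has $b$ nodes. Counting the edges of $K$ gives
$$\sum_{i\in K}s_i-\sum_{j\in K}(1+d_j)=\mathrm{idle}(K)-\mathrm{rej}(K)+b-1. \tag{2}$$

A *piece* of subservice $j$ is an amount $x>0$ of its demand. It has *size* $r_j+x$ and profit $q_jx$. Two pieces of one subservice on the same node can be merged, which only frees capacity.

**Lemma 1** *Pieces of total size $W$ can be placed on a set $B$ of nodes, with splitting, so that either nothing is left or the pieces left have total size at most $W-s(B)+r|B|$.*

**Proof:** Place whole pieces on node $i$ until a piece, of subservice $j$ say, does not fit. If the free capacity $f$ exceeds $r_j$, meet $f-r_j$ units of this piece. In either case the total size left has fallen by at least $s_i-r$. Continue with the next node. □

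## 3 A lower bound

### 3.1 Exact sets with small numbers

We first recall Behrend's construction [3].

**Lemma 2** *Fix $k$ and $\delta>0$. In time polynomial in $M$ one can find non-negative integers $b_1,\dots,b_M=O(M^{1+\delta})$ such that $b_{i_1}+\dots+b_{i_k}=kb_i$ only if $i_1=\dots=i_k=i$.*

**Proof:** Let $p=\lceil2/\delta\rceil$ and $B=\lceil M^{1/p}\rceil$. Take distinct vectors $u_1,\dots,u_M\in\{0,\dots,B-1\}^p$ and put
$$b_i=\sum_{l=1}^pu_{il}(kB)^{l-1}+\|u_i\|^2(kB)^p .$$
Adding $k$ such numbers causes no carry in the first $p$ digits. The equation therefore gives $\sum_lu_{i_l}=ku_i$ and $\sum_l\|u_{i_l}\|^2=k\|u_i\|^2$. Hence $\sum_l\|u_{i_l}-u_i\|^2=0$. □

Our source of hardness is the following consequence of the PCP theorem [2]. *For every integer $E\ge2$ there is a $k$ such that, given a graph of maximum degree at most $k$ and an integer $t$, it is NP-hard to distinguish independence number at least $t$ from independence number at most $t/E$.* We may assume that the vertex set $V$ satisfies $t\le|V|\le(k+1)t$, since otherwise the answer is immediate.

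Given items with weights $w$ and a target $T$, call a set of items *exact* if its weight is $T$.

**Lemma 3** *For every integer $E\ge2$ and every $\alpha>1$ there is an integer $C_0$ for which the following is NP-hard. The input is a multiple $L$ of $E$, a target $T\le L^\alpha$, and a set $X$ of at most $C_0L$ items with weights in $\{1,\dots,T\}$. The task is to distinguish between:*

*(yes) there are $L$ disjoint exact sets;*

*(no) there are at most $L/E$ disjoint exact sets.*

**Proof:** Take a graph as above, and add edges with a single end until every vertex has degree exactly $k$. Number the edges $e=1,\dots,N$, and put
$$\beta_e=\sum_{l=1}^ke^l\,(kN^k+1)^{l-1}.$$
A sum of $k$ of these numbers determines the first $k$ power sums of the edge numbers. By Newton's identities it determines the multiset of edges.

Make $M$ copies of the graph, where $M$ is a multiple of $E$, and let $L=tM$. The items are the edges $(e,i)$ and vertices $(v,i)$ of the copies $i=1,\dots,M$. There are at most $(k+1)^2L$ of them. Take the $b_i$ from Lemma 2 with $\delta=(\alpha-1)/2$, and define
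$$\gamma(e,i)=\beta_e+(k\max\beta+1)\,b_i,\qquad g=\max\gamma,\qquad H=(2k+3)g,\qquad T=(2k+2)H-1,$$
$$w(e,i)=H+\gamma(e,i),\qquad w(v,i)=T-\sum_{e\ni v}w(e,i).$$
The *star* of $(v,i)$ consists of this item and the $k$ items $(e,i)$ with $e\ni v$. Every star is exact. We show that there are no other exact sets.

Any $2k+2$ edge items weigh more than $T$, while any $2k+1$ weigh at most $(2k+1)(H+g)<T$. So an exact set contains a vertex item. The same inequality shows that vertex items weigh more than $T/2$, so it contains only one, say $(v,i)$.

Its edge items then weigh $\sum_{e\ni v}w(e,i)$, which lies between $kH$ and $kH+kg$. As $kg<H$, there are exactly $k$ of them, and their $\gamma$-values sum to $\sum_{e\ni v}\gamma(e,i)$. Reducing modulo $k\max\beta+1$ shows that their $\beta$-values sum to $\sum_{e\ni v}\beta_e$, and hence that their $b$-values sum to $kb_i$. They are therefore the edges at $v$ in copy $i$.

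Two stars meet exactly when their vertices are equal or adjacent in one copy. So the largest number of disjoint exact sets is $M$ times the independence number. Finally, $T\le|V|^{O(1)}\cdot O(M^{1+\delta})$. A sufficiently large $M$, polynomial in $|V|$, gives $T\le M^\alpha\le L^\alpha$. □

The construction works for every larger multiple $M$ of $E$, so $L$ may be assumed to exceed any given constant.

### 3.2 The reduction

**Proposition 1** *Let $0<c<1$ and $\alpha>1$. Given an instance and a number $Z^*$, it is NP-hard to distinguish $Z^{OPT}\ge Z^*$ from $Z^{OPT}<(1-c\rho)Z^*$. This holds even if all $r_j=1$, all $q_j\in\{1,2\}$, $n=O(m)$, all data are at most $m^\alpha$, and the capacities take two values whose ratio is bounded by a constant.*

In particular, no polynomial or pseudo-polynomial algorithm guarantees $1-c\rho$ unless P = NP.

**Proof:** Choose $E$ with $(E-4)/(E+1)>c$, and apply Lemma 3 with an exponent strictly between 1 and $\alpha$. All installation requirements are 1. The instance has

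- $L$ *small* nodes of capacity $ET$;
- $L/E$ *large* nodes of capacity $C_0E^3T$;
- for each $x\in X$, an *item subservice* with demand $Ew(x)-1$ and profit 2;
- $L/E$ *fillers* with demand $C_0E^3T-1$ and profit 1.

For large $L$ the stated restrictions hold. Let $D$ be the total demand of the item subservices, and put $Z^*=S+D-n$. Since $D\le C_0LET\le S/E$, we have
$$\rho Z^*\le(1+1/E)\,m. \tag{3}$$
The profit of a solution is all demand met plus the item demand met. It therefore equals
$$S-(\text{idle capacity})-(\text{number of installations})+D-(\text{rejected item demand}). \tag{4}$$

In the yes case, fill each small node with an exact set. Spread the other item subservices over the large nodes, at most $C_0E$ on each. They use at most a fraction $1/E$ of any large node, and we fill the rest of that node with its own filler. Every subservice is installed once, no capacity is idle, and all item demand is met. By (4) the profit is $Z^*$.

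In the no case, consider an optimal solution. Call a component *perfect* if it has no idle capacity and rejects no item demand. The number of installations is $n+m$ minus the number of components. Each component that is not perfect contributes at least 1 to idle capacity plus rejected item demand. So (4) gives
$$Z^*-Z^{OPT}\ge m-(\text{number of perfect components}).$$

At most $2L/E$ components contain a large node or a filler. For any other perfect component $K$, with $b$ nodes and items of weight $w(K)$, equation (2) reads
$$b-1=E\,(bT-w(K)).$$
Either $b=1$ and the items of $K$ form an exact set, or $b>E$. There are at most $L/E$ components of each kind. Hence $Z^*-Z^{OPT}\ge(1-4/E)m$, which exceeds $c\rho Z^*$ by (3). □

### 3.3 Lagrangian relaxation

Let $Z^{LD}$ be the Lagrangian dual with respect to the demand constraints. It is shown in [9, Section 5.2] that $Z^{LD}$ can be smaller than the LP bound $Z^{LP}$. The proof of (1) gives $Z^{OPT}\ge(1-\rho)Z^{LP}$. The next examples show, with no complexity assumption, that passing to $Z^{LD}$ does not improve the coefficient of $\rho$.

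**Proposition 2** *For $0<c<1$ and $\alpha>1$ there are arbitrarily large instances, with all data at most $m^\alpha$, for which $Z^{OPT}<(1-c\rho)Z^{LD}$.*

**Proof:** Apply the two constructions above to the complete graph on $2E$ vertices, with $t=E$. This is a no case, so $Z^{OPT}<(1-c\rho)Z^*$.

There are $2L$ stars. Let every small node take a uniformly random one. In expectation this serves each edge item once and each vertex item half a time. Divide the vertex items evenly among the large nodes. Each large node serves its share with probability $\frac12$, and gives its remaining capacity to its own filler.

Every outcome satisfies the capacity and installation constraints, and the demand constraints hold in expectation. No capacity is idle, the expected number of installations is $n$, and the expected item demand met is $D$. So the expected profit is $Z^*$. For any non-negative multipliers the expected Lagrangian objective is then at least $Z^*$, and $Z^{LD}\ge Z^*$. □

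## 4 An algorithm on the other side of the threshold

In this section the profits, the installation requirements and $n$ are arbitrary. Let $s_{\max}$ be the largest capacity and $\Lambda=\lfloor\log_2s_{\max}\rfloor+1$.

**Proposition 3** *Fix a rational $0<\varepsilon<1$ and let $\kappa=\lceil22/\varepsilon^4\rceil$. For instances with*
$$\kappa^3\Lambda/m\le\rho\le1-\varepsilon, \tag{5}$$
*a solution of value at least $(1-\varepsilon\rho)Z^{OPT}$ can be found in time polynomial in $s_{\max}$ and the input length.*

If $s_{\max}$ is polynomial in $m$ and $\rho\ge m^{-\alpha}$ with $\alpha<1$, the first inequality of (5) holds for large $m$.

We round a linear program. The nodes on which rounding fails are pooled and refilled by Lemma 1, so each of them costs about one installation rather than its whole capacity.

### 4.1 Pooling nodes

**Lemma 4** *Let $\rho\le1-\varepsilon$. Suppose that pieces of total profit $Z$, respecting the demands, are divided between a pool and the nodes outside a set $B$. Suppose that these nodes are within capacity and that the pool has total size at most $s(B)+\Delta$, where $\Delta\ge0$. With $Y=\Delta+r|B|$, a feasible solution of value at least*
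$$Z-\frac{2(Y+r)}{\varepsilon^3S}\,Z$$
*can be found in polynomial time.*

**Proof:** Assume $Z>0$ and let $\lambda=Z/(\varepsilon^2S)$. Call a piece *valuable* if its profit exceeds $\lambda$ times its size. Valuable pieces have total size at most $\varepsilon^2S$. For $i\notin B$, let $c_i$ be $s_i$ minus the size of the valuable pieces on $i$. Define the *margin* as $s(B)-r|B|$ minus the size of the valuable pieces in the pool. Initially it is at least $-Y$.

Moving node $i$ into $B$, and its pieces into the pool, adds $c_i-r$ to the margin. While the margin is negative, move a node with $c_i\ge(1+\varepsilon)r$. Such a node exists, for otherwise the margin would be at least $(1-\varepsilon^2)S-(1+\varepsilon)mr\ge0$.

There are at most $Y/(\varepsilon r)+1$ moves. After them the size of the pool exceeds $s(B)-r|B|$ by at most $Y+Y/\varepsilon+r$. As the margin is non-negative, this excess can be removed from pieces that are not valuable. Delete such pieces until the remaining excess $u$ is smaller than the next one, of amount $x$ say. Then reduce that piece by $\min\{u,x\}$, deleting it if nothing remains. This last step costs at most $\lambda(r+u)$, because $q_jx\le\lambda(r+x)$.

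The total loss is at most $\lambda(Y+Y/\varepsilon+2r)\le2\lambda(Y+r)/\varepsilon$. By Lemma 1 the pool now fits on $B$. □

### 4.2 The LP relaxation

Vectors in this section are indexed by the sizes $\tau=1,\dots,s_{\max}$. A *cut* of subservice $j$ is a vector $a\ge0$, supported on $\tau>r_j$, with
$$x_j(a)=\sum_\tau a_\tau(\tau-r_j)\le d_j .$$
It stands for $a_\tau$ pieces of size $\tau$. We allow two kinds. A *short* cut is integral and has at most $\kappa$ pieces. A *uniform* cut has one non-zero entry, $a_\tau=d_j/(\tau-r_j)$. A vector of both kinds is listed twice.

A *pattern* of node $i$ is an integer vector $b\ge0$ with $\sum_\tau\tau b_\tau\le s_i$. It stands for $b_\tau$ *slots* of size $\tau$. With non-negative weights $y$ on cuts and $y'$ on patterns, we maximize $\sum_{j,a}q_jx_j(a)y_{ja}$ subject to
$$\sum_ay_{ja}=1\quad\forall j,\qquad\sum_by'_{ib}=1\quad\forall i,$$
$$\sum_{j,a}a_\tau y_{ja}=\sum_{i,b}b_\tau y'_{ib}\quad\forall\tau,\qquad\sum_j\sum_{a\text{ uniform}}y_{ja}\le m/\kappa .$$

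The optimum $Z$ of this program is at least $Z^{OPT}$. Indeed, in a forest at most $m/\kappa$ subservices have more than $\kappa$ pieces. The pieces of each such subservice form a convex combination of uniform cuts and the zero cut.

The patterns of node $i$ correspond to paths from 0 in an acyclic network on $\{0,\dots,s_i\}$. Replacing $y'$ by unit flows, and decomposing the flows afterwards, solves the program within the stated time.

### 4.3 Rounding

**Proof of Proposition 3:** Let $n_\tau$ be the common value of the two sides of the equation for $\tau$. Let $W=\sum_\tau\tau n_\tau\le S$ and $\Gamma=\kappa^2\bar s$.

*Grouping.* Class $l$ consists of the sizes in $[2^l,2^{l+1})$. Lay out the sizes of each class in increasing order on a line, giving $\tau$ an interval $[p_\tau,p_\tau+n_\tau)$. Divide this line into *groups* of length $\Gamma/2^l$, the last possibly shorter. There are at most $W/\Gamma+\Lambda$ groups in all. Let $J$ be their number plus 3. By (5) we have $\Lambda\le m/\kappa^3$, and
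$$J\le2m/\kappa^2,\qquad\Gamma\Lambda\le mr/\kappa. \tag{6}$$

For $u\in[0,1)$, label the pieces and slots of size $\tau$ by the group containing $p_\tau+un_\tau$. At most $J$ labellings arise. Split the weight of every cut and pattern among them according to a uniformly random $u$. The weighted number of pieces with a given label then equals the length of that group, and the same holds for slots.

*Basic solutions.* Replace $y$ by a basic non-negative solution of the equations that fix

- the weight 1 of each subservice;
- the weighted number of pieces with each label;
- the total size, the total profit and the total weight of uniform cuts.

There are $n+J$ equations. So at most $J$ subservices use more than one labelled cut, and together they use at most $2J$. Treat $y'$ in the same way, fixing the slot counts and the total slot size $W$. At most $J$ nodes then use more than one labelled pattern. Put these nodes in $B$.

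*Pieces.* From each short cut of weight 1, take its pieces. From each uniform cut of weight $y$, take $\lfloor ya_\tau\rfloor$ pieces of size $\tau$. Call all these pieces *regular*. Over all labels, their number falls short of the weighted number by at most
$$\kappa J+2J+m/\kappa\le4m/\kappa .$$
For each subservice, collect whatever else it serves under $y$ in one further piece. At most $J+m/\kappa$ subservices need one. The pieces now have profit $Z$ and total size at most $W+r(J+m/\kappa)$.

*Filling the slots.* On the nodes outside $B$, fill the slots of each group with regular pieces from the preceding group of the same class. These pieces fit, and the preceding group is at least as long. So, apart from the first group of each class, at most $4m/\kappa$ slots stay empty. Add their nodes to $B$, which gives $|B|\le J+4m/\kappa$. Every piece that is not on a node outside $B$ goes to the pool.

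We bound the slot space left unused outside $B$. In class $l$, the slots of the first group have total size at most $2\Gamma$. Let $\sigma_1\le\sigma_2\le\cdots$ be the smallest sizes of the successive groups, followed by $2^{l+1}$. A slot of group $p+1$ exceeds its piece by at most $\sigma_{p+2}-\sigma_p$. Multiplying by $\Gamma/2^l$ and summing over $p$ gives at most $2\Gamma$. The total over all classes is therefore at most $4\Gamma\Lambda$.

The slots outside $B$ have total size at least $W-s(B)$. Hence the pool has size at most $s(B)+\Delta$, where $\Delta=r(J+m/\kappa)+4\Gamma\Lambda$. By (6),
$$\Delta+r|B|+r\le11\,mr/\kappa .$$
Lemma 4 now loses at most $22\rho Z/(\kappa\varepsilon^3)\le\varepsilon\rho Z$. □

## 5 Equal profits

Call an instance an *$(\alpha,C)$-instance* if all $r_j=q_j=1$, $n\le Cm$, and all $s_i,d_j\le m^\alpha$. For these instances $\rho Z^{OPT}\le m$, so (1) locates $Z^{OPT}$ in an interval of length $m$. We measure the error on this scale.

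**Proposition 4**

*(a) For $\alpha>1$ and $c<\frac12$ there is a $C$ such that, on $(\alpha,C)$-instances, it is NP-hard to find an interval of length $cm$ containing $Z^{OPT}$.*

*(b) Fix $\alpha,C,\varepsilon>0$ and let $h=\lfloor\alpha\rfloor+1$. On $(\alpha,C)$-instances, an interval of length $(1-1/h+\varepsilon)m$ containing $Z^{OPT}$ can be found in polynomial time.*

The two bounds meet at $\frac12$ for $1<\alpha<2$.

### 5.1 The lower bound

**Proof of (a):** Keep the small nodes and item subservices of Proposition 1, now with profit 1. We may assume $w(X)\ge LT$, since otherwise we are in the no case. Add $L/E$ extra nodes, with capacities as equal as possible and summing to $E(w(X)-LT)+2L/E$. In the yes case all demand can be met, by Lemma 1.

In the no case, let idle and rej be the totals for an optimal solution. Summing (2) gives
$$\mathrm{rej}=\mathrm{idle}+m-2L/E-(\text{number of components}).$$
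At most $m/2$ components have two or more nodes. At most $L/E$ contain an extra node, and at most $L/E$ consist of a small node and an exact set. Every other component has $\mathrm{idle}(K)+\mathrm{rej}(K)\ge E-1$, by (2). Therefore
$$\mathrm{rej}\ge\mathrm{idle}+\frac m2-\frac{4m}E-\frac{\mathrm{idle}+\mathrm{rej}}{E-1}.$$
It follows that $\mathrm{rej}\ge(\frac12-\frac5E)m$. Take $E$ large. □

### 5.2 A partition formulation

Let $V$ now be the set of all nodes and subservices. Put $a_i=1-s_i$ for nodes and $a_j=1+d_j$ for subservices. For $P\subseteq V$, let $a(P)$ be the sum over $P$, and define
$$f(P)=\max\{a(P)-1,0\},\qquad g(P)=\max\{1-a(P),0\}.$$
Merging two sets raises the sum of their $f$-values by at most 1, and does not raise the sum of their $g$-values.

**Lemma 5** *The minimum rejected demand $Q=\sum_jd_j-Z^{OPT}$ equals the minimum of $\sum_Pf(P)$ over all partitions of $V$.*

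**Proof:** By (2), each component $K$ of an optimal solution rejects at least $f(K)$. Conversely, apply Lemma 1 within a part $P$. If any pieces are left, their total size is at most $a(P)$, so their demand is at most $a(P)-1$. □

Given non-negative weights $y_P$ on subsets of $V$, the *load* of an element or a pair is the weight of the sets containing it. We call $y$ a *packing* if every element has load at most 1. Write $|y|$, $F(y)$ and $G(y)$ for the weighted sums of $1$, $f$ and $g$, and define
$$\Phi(y)=\max\{F(y),\ a(V)-1+G(y)-|y|\}.$$
Since $f-g=a-1$, for a family of disjoint sets $\Phi$ is the cost of the partition obtained by adding the uncovered elements as one more part. So $Q\le\Phi(y)$ for integral packings.

We use the following theorem of Kahn [12]. *For all $k$ and $\varepsilon>0$ there is a $\delta>0$ with this property: if a packing $y$ uses sets of at most $k$ elements and every pair has load at most $\delta$, then its support contains at least $(1-\varepsilon)|y|$ disjoint sets.*

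The next lemma makes pair loads small by merging sets $h$ at a time and exchanging elements without changing the sums.

**Lemma 6** *Fix $k$ and $\varepsilon,\delta,\zeta>0$, and let $m$ be large. Let $y$ be a packing of $k$-element sets with $\mu=|y|\ge\zeta m$. Then there is a packing $y'$ of $hk$-element sets, with element loads at most those of $y$ and pair loads at most $\delta$, such that*
$$F(y')\le F(y)+(1-1/h)\mu,\qquad G(y')\le G(y),\qquad|y'|\ge(1/h-3\varepsilon)\mu .$$

**Proof:** Write each set as a row of length $k$, and let $\nu=y/\mu$. Let $\nu_l$ be the distribution of the $l$-th entry, so that $\nu_l(v)\le1/\mu$. The *sum* of a column of $h$ entries is the sum of their $a$-values. Let $p_l(\sigma)$ be the probability that $h$ independent draws from $\nu_l$ have sum $\sigma$.

Let $\eta>0$ be a constant to be chosen. Say that $v$ is *visible* from $\sigma$ in column $l$ if, given this sum, the first draw equals $v$ with probability at least $\eta$. At most $1/\eta$ elements are visible from each sum. An array of $h$ rows is *hidden* if none of its entries is visible from the sum of its column.

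*Finding hidden arrays.* Fix a row position $i\le h$ and a column $l$. Draw $Y_1,\dots,Y_{2h-1}$ independently from $\nu_l$. Consider the event that in every subsequence of length $h$, the $i$-th member is visible from the sum. We claim that it has probability $o(1)$.

Fix the first $i-1$ draws, the last $h-i$ draws, and the sum of the $h$ middle draws. Suppose that $b\ge1$ middle draws are still unknown. Add to them $\max\{0,i-b\}$ of the first draws, and enough of the last draws to reach length $h$. This subsequence has a known sum, and its $i$-th member is one of the unknown draws. On our event there are at most $1/\eta$ possibilities for that member.

Repeating this step leaves at most $\eta^{-h}$ possibilities for the middle draws, for each of the $O(m^\alpha)$ possible sums. So the event has probability $O(m^\alpha(\eta\mu)^{-h})$, which is $o(1)$ because $h>\alpha$.

By Ramsey's theorem there is an $R_0$ such that every colouring of the $h$-subsets of $R_0$ points with $hk+1$ colours has a monochromatic set of $2h-1$ points. Draw $R=\lceil R_0/\varepsilon\rceil$ rows independently from $\nu$. Colour each subsequence of $h$ rows "hidden" if it is hidden, and otherwise by the position $(i,l)$ of a visible entry. By the claim, with probability $1-o(1)$ every monochromatic set of $2h-1$ rows has the colour "hidden". In that case we can extract disjoint hidden subsequences until fewer than $R_0$ rows remain.

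Let $\pi$ give each array $\mu/R$ times the expected number of times it is extracted. Then $\pi$ is supported on hidden arrays and uses each row $P$ with total weight at most $y_P$. Moreover,
$$(1-2\varepsilon)\mu\le h|\pi|\le\mu,\qquad\pi\le R^h\mu\,\nu^{\otimes h}.$$

*Exchanging columns.* Let $\pi_l$ be the image of $\pi$ on column $l$. Call a sum $\sigma$ *rare* if its $\pi_l$-weight is below $\sqrt\eta\,\mu\,p_l(\sigma)$. Discard the arrays with a rare column sum. Their weight is at most $k\sqrt\eta\,\mu$.

In each remaining array, redraw the columns independently, column $l$ from $\pi_l$ conditioned on its present sum. This preserves the total $a$-value of the array. The image on column $l$ remains at most $\pi_l$, so no element load increases.

Since the arrays of $\pi$ are hidden, the $\pi_l$-weight of columns with sum $\sigma$ and a given element in a given position is at most $R^h\mu\eta\,p_l(\sigma)$. A redrawn entry therefore equals any given element with probability at most $\theta=R^h\sqrt\eta$.

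Now take two distinct positions and elements $u,v$, possibly equal. If the positions are in different columns, the weight of arrays carrying $u$ and $v$ there is at most $\theta$ times the weight of those carrying $u$ in the first position. If both are in column $l$, it is at most $R^h\mu\,\nu_l(u)\nu_l(v)\le R^h\nu_l(u)$. So every pair has load at most
$$(hk)^2(\theta+R^h/\mu).$$
Summing over $u=v$ shows that arrays with a repeated element have weight at most $\mu$ times this quantity. Discard these too, and let $y'$ be the resulting packing.

As $R$ does not depend on $\eta$, a small $\eta$ and a large $m$ give the bounds on pair loads and on $|y'|$. The bounds on $F$ and $G$ hold because the $a$-value of each new set is the sum of the $a$-values of the $h$ rows it came from. □

### 5.3 The upper bound

**Proof of (b):** Instances with bounded $m$ have bounded size and are solved by enumeration, so let $m$ be large. Assume that $k=1/\varepsilon$ is an integer, at least 5. Let $y$ minimize $\Phi$ over packings that use only singletons, and sets of at most $k$ elements containing a node. This is a linear program of polynomial size. We show that
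$$\Phi(y)-\varepsilon(n+m)\le Q\le\Phi(y)+(1-1/h)m+8\varepsilon(n+m),$$
which proves (b) after rescaling $\varepsilon$.

For the first inequality, take an optimal partition in Lemma 5. Splitting the parts without nodes into singletons does not raise the cost. Merging all parts with more than $k$ elements raises it by at most $(n+m)/k$. The other parts form a feasible packing, whose $\Phi$-value is the new cost.

For the second inequality, note that the sets of $y$ with two or more elements have total weight at most $m$. Treat each cardinality $2,\dots,k$ separately. Discard its sets if their weight is below $\varepsilon m/k$, and otherwise apply Lemma 6. Together with the singletons, we obtain a packing $y'$ with arbitrarily small pair loads and
$$\Phi(y')\le\Phi(y)+(1-1/h+4\varepsilon)m .$$
It remains to find an integral packing of value at most $\Phi(y')+4\varepsilon(n+m)$. If $|y'|\le\varepsilon m$, the empty packing will do.

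Otherwise, sort the sets by $a(P)$ and divide their weight into $k$ consecutive slices of weight $\omega=\varepsilon|y'|$. Drop the first and last slices. Give every other slice $\lfloor\omega\rfloor$ new elements, called tokens. Replace a set $P$ of weight $x$ in a slice by the sets $P\cup\{e\}$, one for each token $e$ of that slice, each with weight $x/\omega$. The result is a packing, and pairs containing a token have load at most $1/\omega$.

Kahn's theorem gives at least $(1-\varepsilon)(k-2)\lfloor\omega\rfloor\ge(1-4\varepsilon)|y'|$ disjoint sets, with at most $\omega$ from each slice. Remove their tokens. Since $f$ is non-decreasing in $a$, the sets taken from one slice contribute no more to $F$ than the next slice contributes to $F(y')$. Since $g$ is non-increasing, the same holds for $G$ with the preceding slice. Thus neither $F$ nor $G$ has increased, and $\Phi$ has increased by at most $4\varepsilon|y'|\le4\varepsilon(n+m)$. □

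## 6 Concluding remarks

We have shown that, unless P = NP, the coefficient of $\rho$ in the greedy bound (1) cannot be lowered once $\rho$ may be as small as $m^{-\alpha}$ with $\alpha>1$. For polynomially bounded capacities, $\rho$ bounded away from 1 and large $m$, it can be made arbitrarily small when $\alpha<1$.

Three questions remain. We have not settled the window $\rho=m^{-1+o(1)}$ below the range (5). The algorithm of Section 4 is pseudo-polynomial, and we have not given a polynomial version for capacities written in binary. Finally, Proposition 4 concerns the optimal value only, assumes $n=O(m)$, and does not decide whether $1-1/h$ is the right constant for $\alpha\ge2$.
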